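# The Price of Limited Preview in Gaussian Sequential Rate-Distortion Trade-offs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semidefinite program of Tanaka, Kim, Parrilo and Mitter gives the least directed information needed to track a Gauss–Markov source under per-stage distortion budgets. It requires the whole schedule of budgets in advance. We determine, up to absolute constant factors, what is lost when the budgets are announced only $H$ steps ahead. Consider sources of dimension $n\ge2$ with correlation time at most $\tau$, where $\tau\ge7$, over a horizon of at least $20(H+1)$ steps. In the worst case over such sources and all schedules, the least possible excess rate per stage is of order $n\min\{1/(H+1),\,\tau/(H+1)^2\}$. The lower bound covers nonlinear policies and uses stable time-invariant sources. In particular, one fixed two-dimensional source has a loss of order $H^{-2}$, although its correlations decay geometrically. The $H^{-2}$ upper bound is attained by averaging the solutions of tapered copies of the semidefinite program. On the same two-dimensional source, re-solving the original program over a receding horizon can lose order $1/H$ for every large even $H$.

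## I. Introduction

This paper concerns zero-delay communication systems whose accuracy requirements change over time and are announced at short notice. An encoder observes an $\mathbb R^n$-valued Gauss–Markov process $\mathbf x_t$. At each time, a decoder must produce an estimate $\mathbf z_t$ whose mean-square error is at most a budget $D_t$.

Tanaka, Kim, Parrilo and Mitter [1] showed that the least directed information compatible with these requirements can be computed by semidefinite programming (SDP). The solution of their program also yields an optimal linear sensor. The resulting system is causal in the source but not in the requirements, since the first sensor may depend on the entire schedule $D_1,\dots,D_T$. Their satellite example accordingly assumes that the schedule is given beforehand. We ask how far this assumption can be weakened.

The sequential rate-distortion (SRD) problem goes back to Gorbunov and Pinsker [2] and to Tatikonda, Sahai and Mitter [3]. For scalar sources, its solution uses no future budgets. For vector sources, stage-by-stage reverse water-filling is not optimal, as Stavrou, Tanaka and Tatikonda showed in [4]. Cubuktepe, Tanaka and Topcu [5] developed a distributed method for long horizons, again with all data known in advance. We know of no published bound on the cost of limited preview for this problem.

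The literature on online optimization suggests two possible answers. Averaging shifted finite-horizon plans, introduced by Lin, Liu, Wierman and Andrew [6], gives losses of order $1/H$ for convex problems; see also [7]. For strongly convex problems with smooth coupling between stages, the loss decays exponentially in $H$ [8].

Neither answer describes the Gaussian SRD problem. Let $\tau$ bound the correlation time of the source, defined in (6). For $n\ge2$, $\tau\ge7$ and $T\ge20(H+1)$, we prove that the worst-case excess rate per stage is of order
$$
n\min\Big\{\frac1{H+1},\ \frac{\tau}{(H+1)^2}\Big\}
$$
(Theorem 2). The lower bound comes from a damped oscillator for which a budget $m$ steps ahead changes the present optimal covariance by an amount of order $1/m$. The upper bound modifies the averaging idea of [6]: one smooth window is used both to weight the costs within a plan and to average the plans. The exponent $2$ arises much as in the IMS localization formula [9]. The window is the sampled form of the density of least Fisher information on an interval [10].

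Section II states the problem, and Section III reduces it to a problem about covariance matrices. Sections IV and V prove the upper and lower bounds. Section VI treats receding-horizon design and local algorithms, and Section VII concludes. The remaining proofs are in the appendices.

**Notation:** Bold symbols are random vectors, and $\mathbf x^t=(\mathbf x_1,\dots,\mathbf x_t)$. Logarithms are natural, and $\log_+=\max\{\log,0\}$. The semidefinite order is $\preceq$, the Frobenius norm is $\|\cdot\|_F$, and $\|x\|_\Theta^2=x^\top\Theta x$. For symmetric $M$, the matrix $M_+$ is obtained by replacing the negative eigenvalues by zero. For $P,Q\succ0$ we write
$$\Lambda(Q,P)=\sum_i\log_+\lambda_i(Q^{-1}P),$$
which vanishes exactly when $P\preceq Q$.

## II. Problem Formulation

The scalar case is a useful reference. Let $\mathbf x_{t+1}=a\mathbf x_t+\mathbf w_t$, with noise variance $w$. The optimal error variances satisfy $p_t=\min\{D_t,\ a^2p_{t-1}+w\}$ [2], [3]. Two things follow.

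- **Fact 1:** The optimal rate is achieved with no preview.
- **Fact 2:** A change in $D_t$ has no effect on the optimal sensors before time $t$.

Both statements fail in dimension two.

### A. Gaussian SRD problem

Let
$$\mathbf x_{t+1}=A_t\mathbf x_t+\mathbf w_t,\qquad t=1,\dots,T-1,$$
where $\mathbf x_1\sim\mathcal N(0,\Sigma_1)$ and $\mathbf w_t\sim\mathcal N(0,W_t)$ are independent, and $\Sigma_1,W_t\succ0$. Write $\Sigma_t$ for the covariance of $\mathbf x_t$. A *source* $\mathcal S$ consists of these data together with weights $\Theta_t\succeq0$.

A *schedule* is a sequence $D=(D_1,\dots,D_T)$ of positive numbers. A *policy* is a sequence of stochastic kernels $\gamma_t(dz_t|x^t,z^{t-1})$. It *meets* $D$ if $\mathbb E\|\mathbf x_t-\mathbf z_t\|^2_{\Theta_t}\le D_t$ for all $t$. Its cost is the directed information $I(\mathbf x^T\to\mathbf z^T)$, which here equals $I(\mathbf x^T;\mathbf z^T)$.

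For a sequence $P=(P_1,\dots,P_T)$, put $Q_1=\Sigma_1$ and $Q_{t+1}=A_tP_tA_t^\top+W_t$. By [1, Proposition 1 and Section IV-A], the least cost of meeting $D$ is the attained minimum
$$
f^*(D)=\min\big\{F(P):\ 0\prec P_t\preceq Q_t,\ \ \operatorname{Tr}(\Theta_tP_t)\le D_t\ \text{ for all }t\big\},\tag{1}
$$
where
$$
2F(P)=\sum_{t=1}^T(\log\det Q_t-\log\det P_t)=\log\det\Sigma_1+\sum_{t=1}^T\phi_t(P_t).\tag{2}
$$
Here $\phi_T(P)=-\log\det P$, and for $t<T$,
$$
\begin{aligned}
\phi_t(P)&=\log\det(A_tPA_t^\top+W_t)-\log\det P\\
&=\log\det W_t+\log\det(P^{-1}+A_t^\top W_t^{-1}A_t).
\end{aligned}\tag{3}
$$

Each $\phi_t$ is convex and has a negative definite gradient, so it is decreasing in the semidefinite order. Every feasible sequence satisfies $P_t\preceq\Sigma_t$. It is realized at cost $F(P)$ by a linear Gaussian sensor with signal-to-noise matrix $\mathsf{SNR}_t=P_t^{-1}-Q_t^{-1}$, followed by the Kalman filter.

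Program (1) is strictly feasible. Hence a feasible $P$ is optimal if and only if there are $\alpha_t\ge0$ and $Z_t\succeq0$, with $Z_{T+1}=0$, such that
$$
\begin{gathered}
-\nabla\phi_t(P_t)=\alpha_t\Theta_t+Z_t-A_t^\top Z_{t+1}A_t,\\
Z_t(Q_t-P_t)=0,\qquad \alpha_t\big(D_t-\operatorname{Tr}(\Theta_tP_t)\big)=0.
\end{gathered}\tag{4}
$$

### B. Designs with limited preview

A *design with preview $H$* assigns to every schedule a policy meeting it, in such a way that $\gamma_t$ depends only on the budgets $D_s$ with $s\le t+H$. The source and the horizon are known to the designer. The kernels need not be linear or Gaussian. The *price of preview $H$* is
$$
\rho(\mathcal S,H)=\inf_{\text{designs}}\ \sup_D\ \frac1T\Big(I(\mathbf x^T\to\mathbf z^T)-f^*(D)\Big).\tag{5}
$$

We say that $\mathcal S$ has *correlation time at most* $\tau>0$ if
$$A_t\Sigma_tA_t^\top\preceq\tau W_t\qquad(t<T).\tag{6}$$
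For a stationary scalar source, the least such $\tau$ is $a^2/(1-a^2)$.

The vector counterparts of the two facts above are as follows.

- **Fact 1':** For bounded dimension and correlation time, $\rho(\mathcal S,H)=O(H^{-2})$. For long horizons, this order is attained by one two-dimensional source.
- **Fact 2':** For that source, a bounded change in $D_m$ alone can change the optimal $P_1$ by an amount of order $1/m$.

## III. Reduction to Covariance Sequences

A *covariance rule with preview $H$* assigns to every schedule a sequence $P$ feasible for (1), with $P_t$ depending only on the budgets up to time $t+H$. The first lemma shows that it suffices to prove lower bounds for such rules. It restates the converse in [1] in a form that keeps track of preview.

**Lemma 1.** *Suppose a policy meets $D$ at finite cost. Let $P_t$ be the covariance of $\mathbf x_t-\mathbb E(\mathbf x_t|\mathbf z^t)$. Then $P$ is feasible for (1), and $I(\mathbf x^T\to\mathbf z^T)\ge F(P)$. The matrix $P_t$ is determined by $\gamma_1,\dots,\gamma_t$.*

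The next lemma converts a sequence that violates the constraints $P_t\preceq Q_t$ into a valid sensor, and bounds the cost of doing so.

**Lemma 2.** *Let $\bar P_t\succ0$ satisfy $\operatorname{Tr}(\Theta_t\bar P_t)\le D_t$. Let $\bar Q_1\succeq\Sigma_1$ and $\bar Q_{t+1}=A_t\bar P_tA_t^\top+W_t$. Use the sensor*
$$
\mathsf{SNR}_t=\bar Q_t^{-1/2}\big(\bar Q_t^{1/2}\bar P_t^{-1}\bar Q_t^{1/2}-I\big)_+\bar Q_t^{-1/2}.\tag{7}
$$
*Then the error covariances $P$ of the Kalman filter are feasible for (1), and*
$$
2F(P)\le\log\det\bar Q_1+\sum_{t=1}^T\big(\phi_t(\bar P_t)+\Lambda(\bar Q_t,\bar P_t)\big).
$$

The third lemma relates the curvature of the stage cost to the correlation time. Both the upper and the lower bound use it.

**Lemma 3.** *Fix $t<T$. Let $P,\bar P\succ0$ be such that $A_tPA_t^\top$ and $A_t\bar PA_t^\top$ are both $\preceq\tau W_t$. Put $\bar Q=A_t\bar PA_t^\top+W_t$. Then*
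$$
\phi_t(P)-\phi_t(\bar P)-\operatorname{Tr}\big(\nabla\phi_t(\bar P)(P-\bar P)\big)\ \ge\ \frac1\tau\big\|\bar Q^{-1/2}A_t(P-\bar P)A_t^\top\bar Q^{-1/2}\big\|_F^2 .
$$

The three lemmas are proved in Appendix A.

## IV. SDP-Based Synthesis with Preview

### A. Averaging tapered programs

In this subsection we assume only that, for $t<T$,
$$
A_tPA_t^\top\preceq\tau W_t\quad\text{whenever}\quad 0\preceq P\preceq\Sigma_t\ \text{ and }\ \operatorname{Tr}(\Theta_tP)\le D_t.\tag{8}
$$
Under (6), this holds for every schedule. Define
$$
\omega_j=\frac2{H+2}\sin^2\frac{\pi(j+1)}{H+2}\quad(-1\le j\le H+1),\qquad
\chi=\sum_{j=0}^H\frac{(\omega_{j+1}-\omega_j)^2}{\omega_j}.
$$
Then $\omega_{-1}=\omega_{H+1}=0$ and $\sum_j\omega_j=1$. Appendix B shows that
$$\omega_0+\frac\chi4\le\frac{\pi^2}{(H+1)^2}.\tag{9}$$

For each $s=1-H,\dots,T$, let $J_s$ be the set of stages $t\in\{1,\dots,T\}$ with $s-1\le t\le s+H$. Define *plan $s$*, written $(P^{(s)}_t)_{t\in J_s}$, as a solution of
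$$
\begin{aligned}
\min\quad&\sum_{t\in J_s,\ t\ge s}\omega_{t-s}\,\phi_t(P_t)\\
\text{s.t.}\quad&0\preceq P_t\preceq\Sigma_t,\quad\operatorname{Tr}(\Theta_tP_t)\le D_t&&(t\in J_s),\\
&P_{t+1}\preceq A_tP_tA_t^\top+W_t&&(t,t+1\in J_s).
\end{aligned}\tag{10}
$$
The feasible set is compact, and on it $\phi_t(P_t)\to\infty$ as $P_t$ becomes singular. A minimizer therefore exists, and it is positive definite for $t\ge s$. The substitution in [1, Section IV-A] turns (10) into a weighted determinant maximization problem.

The *tapered design* uses the sensor (7), with $\bar Q_1=\Sigma_1$ and
$$\bar P_t=\sum_{j=0}^H\omega_jP_t^{(t-j)}.$$
Only plans $s\le t$ are needed at time $t$, so the design has preview $H$. It meets the schedule by Lemma 2. We bound its cost in three steps.

First, an optimal solution $P^*$ of (1) restricts to a feasible point of every program (10). Summing over $s$ gives
$$
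\sum_{t=1}^T\sum_{j=0}^H\omega_j\phi_t\big(P^{(t-j)}_t\big)\le\sum_{t=1}^T\phi_t(P^*_t).\tag{11}
$$

Second, disagreement among the plans lowers the cost of their average. Fix $t<T$. For $-1\le j\le H$, define
$$
E_j=\bar Q_{t+1}^{-1/2}A_t\big(P_t^{(t-j)}-\bar P_t\big)A_t^\top\bar Q_{t+1}^{-1/2},
\qquad\text{and put}\qquad v_t=\sum_{j=0}^H\omega_j\|E_j\|_F^2 .
$$
Apply Lemma 3 at $\bar P_t$ and average over $j$. The linear terms cancel, leaving
$$
\phi_t(\bar P_t)\le\sum_{j=0}^H\omega_j\phi_t\big(P^{(t-j)}_t\big)-\frac{v_t}\tau.\tag{12}
$$
For $t=T$, convexity gives the same inequality without the last term.

Third, the same disagreement controls the violation of the constraints. Between times $t$ and $t+1$, the weight of plan $t-j$ changes from $\omega_j$ to $\omega_{j+1}$. The last constraint of (10) and the identity $\sum_j\omega_jE_j=0$ give
$$
\bar Q_{t+1}^{-1/2}\bar P_{t+1}\bar Q_{t+1}^{-1/2}-I\ \preceq\ \sum_{j=-1}^{H-1}\omega_{j+1}E_j=\omega_0E_{-1}+B,
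$$
where $B=\sum_{j=0}^H(\omega_{j+1}-\omega_j)E_j$. We have $E_{-1}\preceq\tau I$, by (8) and $\bar Q_{t+1}\succeq W_t$. The Cauchy–Schwarz inequality gives $\|B\|_F\le\sqrt{\chi v_t}$. Since $\log_+\lambda\le\max\{\lambda-1,0\}$,
$$
\Lambda(\bar Q_{t+1},\bar P_{t+1})\le n\tau\omega_0+\sum_i|\lambda_i(B)|\le n\tau\omega_0+\sqrt{n\chi v_t}.\tag{13}
$$
Also $\Lambda(\bar Q_1,\bar P_1)=0$, because $\bar P_1\preceq\Sigma_1$.

Substituting (11)–(13) into Lemma 2, and maximizing over each $v_t\ge0$, we obtain
$$
2\big(F(P)-f^*(D)\big)\le\sum_{t<T}\Big(n\tau\omega_0+\sqrt{n\chi v_t}-\frac{v_t}\tau\Big)\le Tn\tau\Big(\omega_0+\frac\chi4\Big).
$$
Together with (9), this proves the following result.

**Theorem 1.** *For every $H\ge0$ and every source and schedule satisfying (8), the tapered design meets the schedule, and*
$$\frac1T\Big(I(\mathbf x^T\to\mathbf z^T)-f^*(D)\Big)\le\frac{\pi^2n\tau}{2(H+1)^2}.$$

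**Remark 1.** The design does not use the value of $\tau$. At time $t$ it needs $A_s,W_s,\Theta_s$ only for $s\le t+H$, so these may also be announced online.

**Remark 2.** If all $\Theta_t\succ0$, then (8) holds with $\tau=\max_tD_t\|W_t^{-1/2}A_t\Theta_t^{-1/2}\|^2$. Theorem 1 therefore also covers unstable time-invariant sources with positive definite weight and bounded budgets.

### B. Short previews

When $H$ is small compared with $\tau$, a simpler design gives a better bound. The *block design* divides the horizon into consecutive blocks of $H+1$ stages, the last possibly shorter. On each block it solves (1), starting from the current prediction covariance.

**Proposition 1.** *For every source and schedule, the block design has excess rate at most $n/(2(H+1))$ per stage.*

The proof is in Appendix C.

## V. Lower Bound

### A. A two-dimensional source

Let $\mathcal S_0$ be the time-invariant source with
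$$
A=\begin{bmatrix}0&1\\-3/4&0\end{bmatrix},\qquad W=\begin{bmatrix}1&0\\0&9/4\end{bmatrix},\qquad\Theta=I.
$$
It is started from its stationary covariance $\Sigma=\operatorname{diag}(52/7,\,45/7)$. Condition (6) holds with $\tau=45/7<7$.

If $P_t=\operatorname{diag}(r_t,q_t)$ and $t<T$, then
$$
Q_{t+1}=\operatorname{diag}\Big(q_t+1,\ \tfrac9{16}(r_t+4)\Big),\qquad-\nabla\phi_t(P_t)=\operatorname{diag}\big(k(r_t),\,g(q_t)\big),
$$
where
$$k(r)=\frac1r-\frac1{r+4},\qquad g(q)=\frac1q-\frac1{q+1}.$$
Put $\psi(r,q)=k(r)-g(q)$. We will use multipliers $Z_t=\operatorname{diag}(\zeta_t,0)$ with $\zeta_t\ge0$. Since $A^\top Z_{t+1}A=\operatorname{diag}(0,\zeta_{t+1})$, the first equation of (4) holds at stage $t<T$ as soon as
$$\zeta_t+\zeta_{t+1}=\psi(r_t,q_t).\tag{14}$$
The corresponding value of $\alpha_t$ is $g(q_t)+\zeta_{t+1}>0$.

### B. Schedules that differ only in the distant future

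If the constraints $r_{t+1}\le q_t+1$ and $r_t+q_t\le D_t$ are all tight, an alternating perturbation passes through them without attenuation. Equation (14) shows that such a perturbation changes the multipliers by a bounded amount per stage, relative to its own size. A perturbation of order $1/m$ can therefore be sustained for $m$ stages.

Let $m\ge3$ be odd, and let $|\delta|\le1/(100m)$. We construct an *episode* of $m$ matrices $\operatorname{diag}(r_i,q_i)$. Start from
$$(\bar r_1,\bar q_1)=(4,3),\qquad(\bar r_2,\bar q_2)=(4,4),\qquad(\bar r_i,\bar q_i)=(5,4)\quad(i\ge3),$$
and set
$$r_i=\bar r_i+(-1)^i\delta\quad(i\le m),\qquad q_i=\bar q_i-(-1)^i\delta\quad(i<m).$$
Then $r_{i+1}=q_i+1$ for $i<m$. Put $\zeta_1=0$, and define $\zeta_2,\dots,\zeta_m$ by (14).

For $\delta=0$ we have $\psi(4,3)=\frac1{24}$, $\psi(4,4)=\frac3{40}$ and $\psi(5,4)=\frac7{180}$. Hence
$$
\zeta_2=\tfrac1{24},\qquad\zeta_3=\zeta_5=\dots=\zeta_m=\tfrac1{30},\qquad\zeta_4=\zeta_6=\dots=\tfrac1{180}.
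$$
For $r\ge3$ and $q\ge2$ we have $|k'(r)|+|g'(q)|\le\frac19+\frac14<\frac12$. For general $\delta$, each $\zeta_i$ thus moves by at most $(i-1)|\delta|/2\le\frac1{200}$, and it remains nonnegative.

Likewise, $k(r_m)-\zeta_m$ is within $\frac1{200}$ of $\frac4{45}-\frac1{30}=\frac1{18}$. It therefore lies between $g(4)=\frac1{20}$ and $g(\frac72)=\frac4{63}$. Choose $q_m\in(\frac72,4)$ with $g(q_m)=k(r_m)-\zeta_m$. Then (14) holds at $i=m$ with $\zeta_{m+1}=0$.

Take the traces of these matrices as the budgets of the episode. They are
$$7,\ 8,\ 9,\ 9,\ \dots,\ 9,\ D_m(\delta),$$
and only the last one depends on $\delta$.

Now concatenate $N=\lfloor(T-1)/m\rfloor$ episodes, each with its own value of $\delta$. At least one stage remains. On each remaining stage, take $D_t=1$ and $Z_t=0$, and choose the matrix that minimizes $\phi_t$ subject to having trace at most $1$. Call the whole sequence $P^*$.

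**Lemma 4.** *The sequence $P^*$ is optimal for the schedule just defined.*

*Proof:* The first matrix is $\preceq\Sigma$. Within an episode, the constraint on the first coordinate holds with equality. Between episodes it holds because $q_m+1>\frac92$ and $r_1\le4+\frac1{300}$. The constraint on the second coordinate holds because all $q_i\le4+\frac1{300}$, whereas $\frac9{16}(r_i+4)>4.4$. On the final stages, $P^*_t\preceq I\preceq W$. Thus $P^*$ is feasible.

During the episodes all trace constraints are tight and (14) holds. Moreover, $\zeta$ vanishes wherever the constraint on the first coordinate can be slack. On the final stages, (4) is the optimality condition of the single-stage minimization. Hence (4) holds at every stage. ∎

Taking $T=m+1$ and $\delta=\pm1/(100m)$ gives Fact 2'. The two schedules differ only in $D_m$, and their optimal values of $q_1$ differ by $1/(50m)$.

**Proposition 2.** *Let $m=2H+3$. For every covariance rule with preview $H$ for $\mathcal S_0$, there is a schedule with values in $[1,10]$ on which*
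$$F(P)-f^*(D)\ge\frac{\lfloor(T-1)/m\rfloor}{8\cdot10^6\,m}.$$

*Proof:* Use the schedules above, with $\delta=\pm1/(100m)$ in each episode. Since $P^*$ is optimal, the derivative of $F$ at $P^*$ in the direction $P-P^*$ is nonnegative. Apply Lemma 3 with $\tau=7$ on the episodes, keeping only the $(1,1)$ entry in the Frobenius norm. Use convexity on the other stages. This gives
$$
F(P)-f^*(D)\ge\sum_t\frac{\big((P_t)_{22}-q_t\big)^2}{14\,(q_t+1)^2}\ge\frac1{400}\sum_t\big((P_t)_{22}-q_t\big)^2,\tag{15}
$$
where the sums run over the stages of the episodes.

Choose the signs one episode at a time. At positions $i\le H+2$ of an episode, the rule sees no budget beyond position $2H+2=m-1$. Its matrices at these positions therefore depend only on the signs of earlier episodes.

For any real $x$, the average of $(x-q_i)^2$ over the two signs is at least $\delta^2$. So for one of the signs, these positions contribute at least $(H+2)\delta^2\ge10^{-4}/(2m)$ to the last sum in (15). Summing over the episodes proves the claim. ∎

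For $T\ge4H+6$, Lemma 1, Proposition 2 and Theorem 1 now give
$$
\frac{1}{1.6\cdot10^7\,(2H+3)^2}\ \le\ \rho(\mathcal S_0,H)\ \le\ \frac{7\pi^2}{(H+1)^2}.\tag{16}
$$
This completes Fact 1'.

### C. Longer correlation times and higher dimensions

We first slow $\mathcal S_0$ down. The matrix $J=2A/\sqrt3$ satisfies $J^2=-I$. Hence $A=e^\Gamma$, where
$$\Gamma=-\tfrac12\log\tfrac43\,I+\tfrac\pi2J.$$
For an integer $L\ge1$, put
$$A^{[L]}=e^{\Gamma/L},\qquad W^{[L]}=\Sigma-A^{[L]}\Sigma A^{[L]\top}.$$

The matrix $\Sigma^{-1/2}J\Sigma^{1/2}$ has zero diagonal and off-diagonal entries $\sqrt{15/13}$ and $-\sqrt{13/15}$. The symmetric part of $\Sigma^{-1/2}\Gamma\Sigma^{1/2}$ therefore has largest eigenvalue
$$-\frac12\log\frac43+\frac{\pi}{2\sqrt{195}}=-0.03135\ldots<-\frac1{32}.$$
It follows that $A^{[L]}\Sigma A^{[L]\top}\preceq e^{-1/(16L)}\Sigma$. Thus $W^{[L]}\succ0$, and the stationary source $(A^{[L]},W^{[L]})$ with weight $I$ has correlation time at most
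$$\frac1{e^{1/(16L)}-1}\le16L.$$
Sampled every $L$ steps, it is $\mathcal S_0$.

Let $T'=\lfloor T/L\rfloor$. Given a schedule $D'$ of length $T'$ for $\mathcal S_0$, give the slow source the budget $D'_j$ at time $jL$. At all other times give it the budget $14>\operatorname{Tr}\Sigma$. Sensing only at multiples of $L$ shows that its optimal cost is at most $f^*(D')$.

Conversely, let $P$ be feasible for the slow source. Iterating its constraints shows that $P'_j=P_{jL}$ is feasible for $\mathcal S_0$ and $D'$. This sequence costs no more than $P$. To see this, first discard the nonnegative terms of the first sum in (2) after time $T'L$. Then replace each $P_t$, for $t$ not a multiple of $L$, by the covariance obtained from the latest $P_{jL}$ without further sensing (by $\Sigma$ if $t<L$). This can only increase the matrices, so it does not increase the stage costs (3). The resulting sum telescopes to the cost of $P'$.

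A rule with preview $H$ for the slow source thus yields a rule with preview $\lfloor H/L\rfloor$ for $\mathcal S_0$, with no greater total excess.

Next take $\ell=\lfloor n/2\rfloor$ independent copies of the slow source, and multiply all budgets by $\ell$. If $n$ is odd, append an independent white coordinate with weight zero. The optimal cost is at most $\ell$ times that of one copy.

Changing the sign of any one component leaves (1) invariant. By averaging over these sign changes and using convexity, a feasible sequence costs at least the sum of the costs of its diagonal blocks. The white coordinate has nonnegative cost. By convexity again, the other blocks cost at least $\ell$ times as much as their average, and this average is feasible for one copy. Averaging preserves the preview, so the lower bound is multiplied by $\ell$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $n\ge2$, $\tau\ge7$, $H\ge0$ and $T\ge20(H+1)$,*
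$$
c\,n\min\Big\{\frac1{H+1},\frac{\tau}{(H+1)^2}\Big\}\ \le\ \sup_{\mathcal S}\rho(\mathcal S,H)\ \le\ \frac n2\min\Big\{\frac1{H+1},\frac{\pi^2\tau}{(H+1)^2}\Big\}.
$$
*The supremum is over $n$-dimensional sources with horizon $T$ and correlation time at most $\tau$. The lower bound holds for a stable time-invariant source, with $\Theta=I$ when $n$ is even.*

*Proof:* The upper bound follows from Theorem 1 and Proposition 1. For the lower bound, use the construction above with
$$L=\max\big\{1,\ \min\{H+1,\lfloor\tau/16\rfloor\}\big\}.$$
The correlation time is less than $7$ if $L=1$, and at most $16L\le\tau$ otherwise. Also $L\ge\min\{H+1,\tau\}/32$.

Put $m=2\lfloor H/L\rfloor+3$. Then $Lm\le5(H+1)$, and
$$N=\Big\lfloor\frac{T'-1}m\Big\rfloor\ge\frac T{Lm}-2\ge\frac T{10(H+1)}.$$
Lemma 1, the two reductions and Proposition 2 now give, using $\ell\ge n/3$,
$$\rho(\mathcal S,H)\ge\frac{\ell N}{8\cdot10^6\,mT}\ge\frac{nL}{1.2\cdot10^9\,(H+1)^2}.$$
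Hence $c=10^{-11}$ works. ∎

**Remark 3.** The constant $c$ has not been optimized. The theorem concerns the worst case, and $\mathcal S_0$ is tuned so that the alternating perturbation neither grows nor decays. We make no claim about typical sources.

## VI. Applications and Related Works

### A. Receding-horizon design

The most direct way to use the SDP of [1] online is to solve it again at every step. At time $t$, one solves (1) on the stages $t,\dots,\min\{t+H,T\}$ from the current prediction covariance, and applies only the first sensor. This design does not attain the optimal order.

**Theorem 3.** *There is $c'>0$ with the following property. For every sufficiently large even $H$ and every $T\ge3H+1$, there is a schedule on which the receding-horizon design for $\mathcal S_0$ has excess rate at least $c'/H$ per stage.*

The proof is in Appendix D. The schedule tightens the budget slowly, and the design responds with a small unnecessary measurement at every step. On the same source, the tapered design loses only $O(H^{-2})$. Lin et al. [6] showed earlier, for a load-balancing problem, that averaged plans can outperform a receding horizon.

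### B. Sensitivity and local algorithms

Shin, Anitescu and Zavala [11] prove that sensitivity in structured programs decays exponentially with distance, under uniform second-order and linear-independence conditions. Lin et al. [12] observe that constraints can destroy such decay. Fact 2' shows that this happens in the Gaussian SRD problem itself, with a fixed stable source and budgets in $[1,10]$.

This restricts the possible routes to the complexity $O(T\log(1/\epsilon))$ conjectured in [1, Section IV-C]. Consider an iterative method started from a point that does not depend on the schedule. Suppose that each sweep updates every stage using only its own budget and the previous iterates at that stage and its neighbors. If its output after $H$ sweeps is feasible, the method is a covariance rule with preview $H$. By Proposition 2, it needs $\Omega(\epsilon^{-1/2})$ sweeps to guarantee error $\epsilon$ per stage for all horizons.

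Newton steps couple all stages at once. The argument therefore does not refute the conjecture, which concerns interior-point methods.

## VII. Conclusion

The SDP synthesis of [1] can be carried out with a finite preview of the distortion schedule. Under the assumptions of Theorem 2, the worst-case loss in directed information is of order $n/(H+1)$ while the preview is shorter than the correlation time, and of order $n\tau/(H+1)^2$ afterwards. No design, linear or otherwise, improves these orders. The sharp constants and the behavior for small $\tau$ remain undetermined.

## Appendix A. Proofs of Lemmas 1–3

*Proof of Lemma 1:* Put $\hat{\mathbf x}_t=\mathbb E(\mathbf x_t|\mathbf z^t)$ and $\mathbf e_t=\mathbf x_t-\hat{\mathbf x}_t$. The law of $(\mathbf x^t,\mathbf z^t)$ is determined by $\gamma_1,\dots,\gamma_t$, and hence so is $P_t$.

The conditional mean minimizes the error covariance, so $\operatorname{Tr}(\Theta_tP_t)\le D_t$ and $P_1\preceq\Sigma_1$. Since $\mathbf w_t$ is independent of $(\mathbf x^t,\mathbf z^t)$, comparison with the estimate $A_t\hat{\mathbf x}_t$ gives $P_{t+1}\preceq Q_{t+1}$. If $P_t$ were singular, a nondegenerate Gaussian component of $\mathbf x_t$ would be a function of $\mathbf z^t$, and the cost would be infinite. Thus $P$ is feasible.

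The vector $A_t\mathbf e_t+\mathbf w_t$ is a function of $(\mathbf x_{t+1},\mathbf z^t)$. The best linear estimate of $\mathbf e_t$ from it has error covariance
$$\Pi_t=(P_t^{-1}+A_t^\top W_t^{-1}A_t)^{-1}.$$
Apply the chain rule backward in time, drop part of the conditioning, and use the Gaussian maximum-entropy bound:
$$
\begin{aligned}
h(\mathbf x^T|\mathbf z^T)&\le h(\mathbf x_T|\mathbf z^T)+\sum_{t<T}h(\mathbf x_t|\mathbf x_{t+1},\mathbf z^t)\\
&\le\tfrac12\log\det(2\pi eP_T)+\tfrac12\sum_{t<T}\log\det(2\pi e\Pi_t).
\end{aligned}
$$
Subtract this from $h(\mathbf x^T)=\frac12\log\det(2\pi e\Sigma_1)+\frac12\sum_{t<T}\log\det(2\pi eW_t)$. By (2) and (3), the result is $I(\mathbf x^T;\mathbf z^T)\ge F(P)$. ∎

*Proof of Lemma 2:* Write $S_t=\mathsf{SNR}_t$. By (7), $S_t\succeq0$ and $\bar Q_t^{-1}+S_t\succeq\bar P_t^{-1}$. If $Q_t\preceq\bar Q_t$, then $P_t=(Q_t^{-1}+S_t)^{-1}\preceq\bar P_t$, and so $Q_{t+1}\preceq\bar Q_{t+1}$. By induction, $P$ is feasible. Moreover,
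$$
\begin{aligned}
\log\det Q_t-\log\det P_t&=\log\det\big(I+S_t^{1/2}Q_tS_t^{1/2}\big)\\
&\le\log\det\big(I+S_t^{1/2}\bar Q_tS_t^{1/2}\big)\\
&=\sum_i\log_+\frac1{\lambda_i(\bar Q_t^{-1}\bar P_t)}\\
&=\log\det\bar Q_t-\log\det\bar P_t+\Lambda(\bar Q_t,\bar P_t).
\end{aligned}
$$
Sum over $t$. ∎

*Proof of Lemma 3:* Drop the index $t$. Replacing $(A,W)$ by $(W^{-1/2}A,I)$ changes neither side, so assume $W=I$. We may also assume that $A$ is invertible. The general case follows by continuity, with $\tau$ replaced by $\tau+o(1)$.

Put $M=APA^\top$, $\bar M=A\bar PA^\top$ and $\Delta=M-\bar M$. Write $M_u=M+uI$ and $\bar M_u=\bar M+uI$. Up to an additive constant,
$$\phi(P)=\log\det(M+I)-\log\det M=\int_0^1\operatorname{Tr}M_u^{-1}\,du .$$
We use the identity
$$M_u^{-1}=\bar M_u^{-1}-\bar M_u^{-1}\Delta\bar M_u^{-1}+\bar M_u^{-1}\Delta M_u^{-1}\Delta\bar M_u^{-1}.$$
Together with $M_u\preceq(1+\tau)I$, it shows that the left side of the claimed inequality equals
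$$
\begin{aligned}
\int_0^1\operatorname{Tr}\big(\bar M_u^{-1}\Delta M_u^{-1}\Delta\bar M_u^{-1}\big)\,du
&\ge\frac1{1+\tau}\int_0^1\operatorname{Tr}\big(\Delta^2\bar M_u^{-2}\big)\,du\\
&=\frac{\operatorname{Tr}(\Delta^2\bar M^{-1}\bar Q^{-1})}{1+\tau}.
\end{aligned}
$$
Since $\bar Q=\bar M+I$ and $\bar M\preceq\tau I$, we have $\bar M^{-1}\bar Q^{-1}\succeq(1+1/\tau)\bar Q^{-2}$. Finally,
$$\operatorname{Tr}(\Delta^2\bar Q^{-2})\ge\operatorname{Tr}(\Delta\bar Q^{-1}\Delta\bar Q^{-1})=\|\bar Q^{-1/2}\Delta\bar Q^{-1/2}\|_F^2,$$
by the arithmetic–geometric mean inequality in an eigenbasis of $\bar Q$. ∎

## Appendix B. Proof of (9)

Put $K=H+2$ and $\theta=\pi/K$. We have
$$\sin^2((i+1)\theta)-\sin^2(i\theta)=\sin\theta\,\big(2\sin(i\theta)\cos((i+1)\theta)+\sin\theta\big).$$
Therefore
$$
\chi=\frac{2\sin^2\theta}K\sum_{i=1}^{K-1}\Big(2\cos((i+1)\theta)+\frac{\sin\theta}{\sin(i\theta)}\Big)^2 .
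$$
Expand the square and use the standard sums
$$\sum_{i=1}^K\cos^2(i\theta)=\frac K2,\qquad\sum_{i=1}^{K-1}\cot(i\theta)=0,\qquad\sum_{i=1}^{K-1}\frac1{\sin^2(i\theta)}=\frac{K^2-1}3.$$
The sum in the formula for $\chi$ becomes
$$2K-4\cos^2\theta-4(K-1)\sin^2\theta+\frac{K^2-1}3\sin^2\theta\ \le\ 2K-4+\frac{\pi^2}3\ <\ 2K.$$
Hence $\chi\le4\sin^2\theta$, and
$$\omega_0+\frac\chi4\le\Big(1+\frac2K\Big)\frac{\pi^2}{K^2}\le\frac{\pi^2}{(K-1)^2}.$$
The last step uses $(K+2)(K-1)^2\le K^3$. ∎

## Appendix C. Proof of Proposition 1

Let $V_s(Q)$ be twice the optimal cost of stages $s,\dots,T$ when the prediction covariance at time $s$ is $Q$. Lemma 2, applied to these stages, shows that $V_s$ is nondecreasing. For $e<T$, put
$$U(X)=-\log\det X+V_{e+1}(A_eXA_e^\top+W_e).$$
This equals $\phi_e(X)$ plus the minimum of $\sum_{t>e}\phi_t(P_t)$ over a set that grows with $X$. Hence $U$ is nonincreasing.

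Given $X,Y\succ0$, diagonalize them by a common congruence, and let $M$ be their entrywise minimum in that basis. Then $M\preceq X$, $M\preceq Y$, and $\log\det Y-\log\det M=\Lambda(X,Y)$. The two monotonicity properties give
$$U(X)\le U(M)\le U(Y)+\Lambda(X,Y).\tag{17}$$

Consider a block $s,\dots,e$ with $e<T$, entered with prediction covariance $Q_s$. Let $P$ be the block solution, and let $P^*$ attain $V_s(Q_s)$. Write $G(P)=\sum_{t=s}^{e-1}\phi_t(P_t)$, and let $\lambda_i$ be the eigenvalues of $P_e^{-1}P_e^*$.

The block solution minimizes $G(P)-\log\det P_e$ over a convex set that contains the restriction of $P^*$. First-order optimality and the convexity of $G$ give
$$G(P^*)-G(P)\ge\operatorname{Tr}\big(P_e^{-1}(P_e^*-P_e)\big)=\sum_i(\lambda_i-1).$$
Together with (17), this yields
$$G(P)+U(P_e)-G(P^*)-U(P_e^*)\le\sum_i(1-\lambda_i+\log_+\lambda_i)\le n.$$

Equivalently, twice the cost of the block plus $V_{e+1}(Q_{e+1})$ is at most $V_s(Q_s)+n$. The last block is solved optimally, and at most $T/(H+1)$ blocks precede it. Summing over the blocks proves the proposition. ∎

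## Appendix D. Proof of Theorem 3

*Two-stage pairs.* For budgets $D$ and $D+d$, consider the pair
$$\operatorname{diag}(r,\ D-r),\qquad\operatorname{diag}(D-r+1,\ r+d-1).\tag{18}$$
Both trace constraints are tight, and so is the constraint on the first coordinate of the second matrix. We choose $r$ so that $\psi$ takes the same value on both matrices.

At $(r,q)=(5,4)$, the partial derivatives of $\psi$ are $\psi_r=-56/2025$ and $\psi_q=9/400$. At $(r,D,d)=(5,9,0)$, the difference of the two values of $\psi$ vanishes. Its derivative there is $2(\psi_r-\psi_q)\ne0$ in $r$, and $-\psi_q$ in $d$. For $d=0$, the choice $r=(D+1)/2$ makes the two matrices equal. The implicit function theorem therefore gives a solution
$$R(D,d)=\frac{D+1}2+\beta(D,d)\,d$$
near $(D,d)=(9,0)$, with $\beta$ smooth and
$$\eta:=\frac12+2\beta(9,0)=\frac{\psi_r+\psi_q}{2(\psi_r-\psi_q)}>0.$$

*The schedule.* Use periods of length $3H+1$, indexed by $i=0,\dots,3H$, with
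$$D_i=14\quad(i<H),\qquad D_i=9-\varepsilon(i/H)^2\quad(H\le i\le3H).$$
Any leftover stages have budget $14$. Below, $\varepsilon>0$ is a sufficiently small absolute constant, $H$ is sufficiently large, and all implied constants are absolute.

For $H\le i<3H$, put
$$d_i=D_{i+1}-D_i=-\frac{\varepsilon(2i+1)}{H^2},\qquad R_i=R(D_i,d_i),\qquad\beta_i=\beta(D_i,d_i).$$
Then $\beta_i=\beta(9,0)+O(\varepsilon)$ and $\beta_{i+2}-\beta_i=O(\varepsilon/H)$. Whenever the indices are in range,
$$
\begin{aligned}
R_{i+2}-R_i-d_i&=-\frac{2\varepsilon}{H^2}\Big(\frac12+2\beta_{i+2}\Big)+(\beta_{i+2}-\beta_i)d_i\\
&=-\frac{2\varepsilon}{H^2}\big(\eta+O(\varepsilon)\big)<0.
\end{aligned}\tag{19}
$$
Since $|d_i|\ge2\varepsilon/H$, we also have
$$
\begin{aligned}
D_i-R_i+1-R_{i+1}&=-\big(\tfrac12+\beta_i\big)d_i-\beta_{i+1}d_{i+1}\\
&=\big(\eta+O(\varepsilon)\big)|d_i|+O(\varepsilon/H^2)\ \ge\ \frac{\eta\varepsilon}H.
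\end{aligned}\tag{20}
$$

*The receding-horizon trajectory.* For $i<H$, the current trace constraint is slack, because $\operatorname{Tr}\Sigma<14$. Condition (4) for the current window then forces $Z_i\succ0$, so no measurement is made. Since $A$ is stable, the prediction covariance at $i=H$ is close to $\Sigma$ for large $H$. In particular, it is $\succeq\operatorname{diag}(6,5)$.

We claim that the design produces
$$P_i=\operatorname{diag}(R_i,\ D_i-R_i)\qquad(H\le i\le2H).\tag{21}$$
Fix such an $i$. Since $H$ is even, the window can be filled with the pairs (18) starting at $i,i+2,\dots,i+H-2$, followed by the matrix $(D_{i+H}/2)I$.

This plan is feasible. At its first stage, the constraint on the first coordinate holds by the preceding paragraph if $i=H$, and by induction and (20) otherwise. Between pairs it holds by (19). All matrices of the pairs are near $\operatorname{diag}(5,4)$, so the prediction covariances that follow them are near $\operatorname{diag}(5,81/16)$. The last matrix is near $\frac92I$. The remaining constraints are therefore slack.

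Take $\zeta=0$ at the first stage of each pair and at the last stage of the window. At the second stage of each pair, let $\zeta$ be the common value of $\psi$, which is near $7/180$. Then (14) holds on the pairs. At the last stage the cost is $-\log\det P$, whose negative gradient is a positive multiple of $I$. Thus (4) holds. The objective is strictly convex, by Lemma 3 and the invertibility of $A$. The plan is therefore the unique optimum, which proves (21).

*A cheaper trajectory.* Let $\nu=\eta\varepsilon/(2H)$. Add $\operatorname{diag}(\nu,-\nu)$ to $P_i$ for $H<i<2H$. The traces are unchanged. The constraints on the first coordinate still hold by (20), and those on the second coordinate only gain slack.

The derivative of $\phi_i$ in the direction $\operatorname{diag}(1,-1)$ is $-\psi$, which is at most $-1/30$ near $\operatorname{diag}(5,4)$. The modified sequence is thus feasible and saves at least
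$$\frac{(H-1)\nu}{60}\ge\frac{\eta\varepsilon}{240}$$
in each period. There are $\lfloor T/(3H+1)\rfloor\ge T/(8H)$ periods, and the theorem follows. ∎
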